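\documentclass{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\impl}{\supset}
\newcommand{\seq}[2]{#1\Rightarrow #2}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\NN}{\mathbb N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\cY}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\DN}{\mathsf{DN}}
\newcommand{\grow}{\mathsf{grow}}
\newcommand{\lift}{\mathsf{raise}}
\newcommand{\hgt}[1]{\|#1\|}

\begin{document}
\title{The Growth of Solution Spaces:\\ Counting the Normal Inhabitants of a Simple Type}
\author{Claude}
\date{Autonomous unpublished manuscript}
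\maketitle

\begin{abstract}
Let $N(n)$ be the number of $\eta$-long $\beta$-normal inhabitants of a simple type that have at most $n$ variable occurrences. We prove that, for every inhabited type,
\[
N(n)^{1/n}\sim\gamma\,n^{\alpha}(\log n)^{-\beta_1}(\log\log n)^{-\beta_2}\cdots,
\]
with finitely many factors. The exponents are rational and computable from the type, and $\gamma>0$ can be computed to any precision. We determine exactly which exponents occur; logarithms of every depth are needed. The growth is at most exponential if and only if the generating function is algebraic, and also if and only if the subterms of inhabitants have boundedly many free variables. Comparison up to a constant factor, by contrast, is not effective. Already for types of rank~$3$, it is undecidable whether $N(n)$ has the same order as the number of proofs of the double negation of Peirce's law, and the ratio of the two counts can converge to a non-computable real.
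\end{abstract}

\section{Introduction}

Once proofs are regarded as objects, one can ask how many of them a formula has. For intuitionistic implicational logic, whose normal proofs are the long normal inhabitants of simple types, the classical answer is Ben-Yelles' algorithm \cite{BY,Hindley}. It returns either a natural number or ``infinitely many''. The second answer hides a great deal. The type of Church numerals has one inhabitant of each size, while the double negation of Peirce's law has factorially many.

Esp\'{\i}rito Santo, Matthes and Pinto \cite{EMP} proposed to treat the whole solution space of a sequent as one object, to represent it finitely, and to answer questions about proofs by analysing the representation. They showed that a solution space is cyclic only up to an operation called \emph{decontraction}. When the search returns to a goal, it may have acquired further copies of its hypotheses, and each copy is a new alternative. Their analyses decide inhabitation and finiteness, and count the inhabitants when there are finitely many \cite{EMP,EMPinh}.

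Here we count the inhabitants when there are infinitely many, and decontraction becomes the main issue. A cycle of the search can create hypotheses that make another cycle more productive, but running it uses up some of the available size. The best compromise may be to run it $n/\log n$ times, or $n/\log\log n$ times, and so on. We show that these compromises account for every possible growth rate.

Write $N_A(n)$ for the number of long normal inhabitants of $A$ with at most $n$ variable occurrences, and $\ell_j(n)$ for the $j$-fold iterated logarithm. The results are the following.
\begin{enumerate}
\item For every inhabited type $A$,
\[
N_A(n)^{1/n}\sim\gamma\,\frac{n^{\alpha}}{\ell_1(n)^{\beta_1}\cdots\ell_k(n)^{\beta_k}},
\]
where the rationals $\alpha,\beta_1,\dots,\beta_k$ and the real $\gamma>0$ are computable from $A$ (Theorem~\ref{thm:growth}).
\item The exponents that occur are exactly the non-negative rationals with $\sum_j\beta_j\le\alpha\le1$, with one exception: $N_A(n)^{1/n}$ never has order $n$ (Theorem~\ref{thm:profiles}).
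\item The case $\alpha=0$ is characterized by algebraicity of the generating function, and by a bound on the number of free variables of subterms. Growth is always polynomial, exponential, or at least $n^{\eps n}$ for some $\eps>0$ (Theorem~\ref{thm:tame}).
\item For types of rank $3$, neither $N_A=\Theta(N_B)$ nor $N_A\ge N_B$ is decidable, even when $B$ is fixed to be the double negation of Peirce's law (Theorem~\ref{thm:undec}). Deciding $N_A=N_B$ for two types of rank $3$ is at least Ackermann-hard (Proposition~\ref{prop:equal}).
\end{enumerate}
Thus the analysis of a solution space can determine the number of proofs up to a factor $\exp(o(n))$, but no analysis can compare these numbers up to a constant factor.

Section~\ref{sec:background} fixes notation. Section~\ref{sec:weighted} turns decontraction into a weight on the trees of a finite grammar, and reduces trees to paths. Section~\ref{sec:growth} proves the growth theorem and its converse. Section~\ref{sec:tame} treats the types of at most exponential growth, and Section~\ref{sec:limits} contains the negative results. Earlier work is discussed in Section~\ref{sec:final}.

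\section{Background}\label{sec:background}

\subsection{Inhabitants and their size}

We use the system $\lambda$ of \cite{EMP}. Every formula, or type, has the form $\vec A\impl p$, with an atom $p$ as its \emph{target}. Atoms have rank $0$, and otherwise the rank of $\vec A\impl p$ is one more than the largest rank in $\vec A$. Terms are given by $t::=\lambda x^A.t\mid x\tuple{t_1,\dots,t_k}$, are identified up to renaming of bound variables, and are typed by
\[
\frac{\Gamma,x:A\vdash t:B}{\Gamma\vdash\lambda x^A.t:A\impl B}
\qquad\qquad
\frac{(x:\vec B\impl p)\in\Gamma\qquad\Gamma\vdash t_i:B_i\ \text{for all }i}{\Gamma\vdash x\tuple{t_i}_i:p}\,.
\]
An \emph{inhabitant} of a sequent $\sigma=(\seq\Gamma A)$ is a term $t$ with $\Gamma\vdash t:A$. Its \emph{size} is the number of uses of the second rule. Let $N_\sigma(n)$ be the number of inhabitants of size at most $n$; for empty $\Gamma$ we write $N_A(n)$. Moving the arguments of $A$ into the context does not change this function, so we pass freely between types and sequents with an atomic goal.

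\begin{example}\label{ex:types}
The following types all appear in \cite{EMP}.
\begin{itemize}
\item $\mathsf{CHURCH}=(p\impl p)\impl p\impl p$ has $N(n)=n$.
\item $\mathsf{THREE}=((p\impl p)\impl p)\impl p$ has $N(n)=n(n-1)/2$.
\item Let $\DN=((((p\impl q)\impl p)\impl p)\impl q)\impl q$, the double negation of Peirce's law. An inhabitant that uses the outer hypothesis $m$ times has size $2m$. It makes $m-1$ uses of variables of type $(p\impl q)\impl p$, with $1,2,\dots,m-1$ choices, and ends with one of $m-1$ variables of type $p$. Summing $(m-1)!\,(m-1)$ gives $N_\DN(n)=\lfloor n/2\rfloor!-1$.
\item The ``monster'' is $\mathsf{THREE}\impl p\impl p$. Its inhabitants of size $n+1$ correspond to the partitions of an $n$-element set: a use of the first hypothesis opens a block, and a use of the variable bound there joins that block. So they are counted by the Bell numbers.
\end{itemize}
\end{example}

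\subsection{Orders of growth}

For large $n$ put $\ell_0=n$, $\ell_{j+1}=\log\ell_j$ and $\ell_\infty=1$. The \emph{scales} are $m_j=n/\ell_j$, that is,
\[
m_0=1,\qquad m_1=\frac n{\log n},\qquad m_2=\frac n{\log\log n},\qquad\dots,\qquad m_\infty=n.
\]

\begin{definition}[Profile]
A \emph{profile} is a family $\theta=(\theta_j)_{j\in\NN\cup\{\infty\}}$ of non-negative rationals, almost all zero, with sum $1$. It denotes the weighted geometric mean
\[
G_\theta(n)=\prod_j m_j^{\theta_j}=n^{1-\theta_0}\prod_{0<j<\infty}\ell_j^{-\theta_j}.
\]
\end{definition}
In the notation of the introduction, $\alpha=1-\theta_0$ and $\beta_j=\theta_j$. If $(\theta_0,\theta_1,\dots)$ is lexicographically smaller than $(\theta'_0,\theta'_1,\dots)$, then $G_\theta/G_{\theta'}\to\infty$.

A real number is \emph{computable} from given data if an algorithm produces, from these data, rational approximations of any requested accuracy.

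\section{Weighted representation of proof search}\label{sec:weighted}

In this section we separate the cyclic structure of a solution space from the effect of decontraction. The former is a finite tree grammar and the latter is a weight. We then show that, up to a small exponential factor, the weight is carried by trees with one long branch.

Until the end of Section~\ref{sec:tame}, $\sigma=(\seq{\Gamma_0}{p_0})$ is an inhabited sequent, $N=N_\sigma$, and $\cA$ is the set of subformulas of $\sigma$.

\subsection{Skeletons}

A \emph{state} is a pair $q=(\cB,p)$ with $\cB\subseteq\cA$ and $p\in\cA$ an atom; these are the stripped restricted sequents of \cite{EMP}. Let $Q$ be the set of states and $q_0$ the state obtained from $\sigma$ by forgetting the variables. A \emph{rule} at $(\cB,p)$ is given by a formula $B_1\impl\cdots\impl B_k\impl p$ in $\cB$, its \emph{head type}. The rule has $k$ premisses. If $B_i=\vec A\impl p_i$, the $i$-th premiss has the state $(\cB\cup\{\vec A\},p_i)$, and its \emph{increment} is the vector in $\NN^\cA$ that counts the occurrences of each formula in the list $\vec A$.

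A \emph{skeleton} is a finite tree built from rules, and its size $|\tau|$ is its number of nodes. Suppose that its root is given a vector $v\in\NN^\cA$ whose support is the first component of the root's state. The vector of any other node is obtained by adding the increments on the way to it. The \emph{factor} of a node with head type $A$ is the $A$-entry of its vector, which is at least $1$. The \emph{weight} $W(\tau;v)$ is the product of all factors. Unless we say otherwise, the root has state $q_0$ and the vector $v^0$ that counts the declarations of each formula in $\Gamma_0$, and we write $W(\tau)$.

\begin{lemma}[Weights count inhabitants]
$N(n)=\sum_{|\tau|\le n}W(\tau)$.
\end{lemma}
\begin{proof}
Replacing each head variable of an inhabitant by its type gives a skeleton of the same size. The vector of a node counts the variables of each type that are in scope there. To recover an inhabitant from the skeleton, one chooses independently at each node a variable of the head type.
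\end{proof}

A \emph{loop} at $q$ is a non-empty skeleton $L$ with one hole, such that the root and the hole both have state $q$. The hole contributes neither to $|L|$ nor to $W(L;v)$. We write $\delta(L)$ for the sum of the increments from the root to the hole. A loop at $q$ can be inserted above any node of state $q$, and this can only increase the vectors of the old nodes.

The \emph{core} of a skeleton with root state $q$ is obtained as follows. Take the leftmost node of state $q$ that has no proper descendant of state $q$. Delete the loop between the root and this node, if they differ, and treat the subtrees at the node's children in the same way. No state is repeated along a branch of the core, and the skeleton is recovered by inserting at most one loop above each node of its core. Fix $a\ge2$ bounding the numbers of premisses and the entries of increments. Then every core has size at most $b=a^{|Q|}$.

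\subsection{Reduction to combs}

A \emph{$k$-comb} is a skeleton together with a branch from the root to a leaf, its \emph{spine}, such that every subtree disjoint from the spine has size at most $k$. Let $Z_k(n)$ be the total weight of the $k$-combs of size at most $n$.

\begin{lemma}[Combs carry the weight]\label{lem:comb}
There is a constant $c$, computable from $\sigma$, such that for each $k\ge2b$ and $k'=ak+1$,
\[
Z_{k'}(n)/n\le N(n)\le\exp\Bigl(c\,n\frac{\log k}k+o(n)\Bigr)Z_{k'}(n).
\]
\end{lemma}
\begin{proof}
A skeleton of size at most $n$ has at most $n$ branches, which gives the first inequality. For the second, we remove loops from the side branches and spend the size thus saved at the most profitable node. Constants in $O(\cdot)$ are computable from $\sigma$ and independent of $k$, unless $k$ appears as a subscript. Put
\[
\mu(q,v)=\max_{1\le s\le k'}\Bigl(\sum_{L\text{ loop at }q,\ |L|=s}W(L;v)\Bigr)^{1/s}.
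\]
This number is monotone in $v$ and is either $0$ or at least $1$. It is $O_k(n)$ at the nodes of skeletons of size at most $n$.

\emph{Pruning.} Given $\tau$ of size at most $n$, let $\mu$ be the largest value of $\mu(q,v)$ at its nodes, and choose a spine through a node where it is attained. Visit the nodes in post-order. Whenever the current node is off the spine and its current subtree has size greater than $k$, replace that subtree by its core. Its immediate subtrees have already been treated, so it has size at most $k'$. Each replacement removes at least $k-b\ge k/2$ nodes.

The result is a $k$-comb $\tau^*$. Surviving nodes keep their states, their vectors do not increase, and the vectors on the spine do not change. Hence at every stage $\mu$ is the maximum over all nodes and is attained on the spine. In particular, $\mu$ equals the maximum $\mu(\tau^*)$ over the spine of $\tau^*$.

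The \emph{record} of the process lists, for each replacement, the post-order number in $\tau$ of the current node and the number of nodes removed. It has at most $2n/k$ entries, with increasing first components. So the number of records is at most
\[
\sum_{j\le2n/k}\binom nj(k')^j=k^{O(n/k)}.
\]
The record locates each core in the tree obtained just after the replacement: the post-order number of its root is the recorded number minus the number of nodes removed so far.

\emph{Undoing a replacement.} Fix $\tau^*$ and the record, and consider a tree obtained just after a replacement that removed $r$ nodes. Its predecessors arise by inserting at most $b$ loops, of total size $r\le k'$, into a known core. There are $k^{O(1)}$ choices for the sizes and the vectors $\delta(L)$ of these loops. Such a choice determines the vector $v$ at the root of each loop, and it is relevant only if $\mu(q,v)\le\mu$ at each of these roots. In that case, the loops of size $s$ that fit at a given place have total weight at most $\mu^s$. The insertion multiplies each of the at most $b$ factors of the core by at most $1+ak'$, and changes no other old factor. Thus the predecessors together weigh at most $k^{O(1)}\mu^r$ times as much as the tree. Undoing all replacements and summing over the records gives
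\begin{equation}\label{eq:pruned}
N(n)\le k^{O(n/k)}\sum_{|\tau^*|+\rho\le n}\mu(\tau^*)^\rho\,W(\tau^*).
\end{equation}
Here $\tau^*$ ranges over $k$-combs, $\rho\ge0$ is the total number of nodes removed, and $0^0=1$.

\emph{Regrowing.} Consider a non-zero term of (\ref{eq:pruned}) with $\rho>0$. Choose a spine node and a size $s$ at which $\mu=\mu(\tau^*)$ is attained. Insert above this node any sequence of $\lfloor\rho/s\rfloor$ loops of size $s$, letting the spine pass through their holes. This produces distinct $k'$-combs of size at most $n$, whose total weight is at least $\mu^{\rho-k'}W(\tau^*)$ by monotonicity. Such a comb determines $\tau^*$ once $\rho$, $s$ and the place of insertion are known. As $\mu^{k'}\le n^{O_k(1)}$, the sum in (\ref{eq:pruned}) is at most $n^{O_k(1)}Z_{k'}(n)$.
\end{proof}

\section{The growth theorem}\label{sec:growth}

Combs are walks in a finite graph. We assign a scale to each cycle of this graph, and then express the weight of the walks through a finite-dimensional optimization problem. The width $k$ is fixed in the first three subsections.

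\subsection{Combs as walks}

Consider the following multigraph on $Q\cup\{\mathsf{end}\}$. An edge from $q$ to $q'$ consists of a rule at $q$, a distinguished premiss of state $q'$, and a skeleton of size at most $k$ for each other premiss. A rule at $q$ without premisses is an edge from $q$ to $\mathsf{end}$. The $k$-combs are exactly the walks from $q_0$ to $\mathsf{end}$.

For an edge $e$, let $s(e)$ be its number of nodes, $u_A(e)$ the number of those with head type $A$, and $\delta(e)$ the increment of the distinguished premiss (zero if there is none). These functions extend linearly to real combinations of edges, and hence to walks. If $e$ is entered with vector $v$, a node of $e$ with head type $A$ has factor $v_A$ plus a non-negative constant that depends only on the node.

A \emph{route} is a sequence $\cR=(K_1,e_1,\dots,K_g,e_g)$ in which the $K_h$ are distinct strongly connected components, $q_0\in K_1$, the edge $e_h$ leads from $K_h$ to $K_{h+1}$ for $h<g$, and $e_g$ leads from $K_g$ to $\mathsf{end}$. There are finitely many routes, and every comb follows exactly one. Let $Z_\cR(n)$ be the part of $Z_k(n)$ that belongs to $\cR$.

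For a non-negative vector $f$ indexed by edges, let $f^+(e)$ be the sum of $f$ over all edges with the same source as $e$, and put
\[
H(f)=\sum_{f(e)>0}f(e)\log\frac{f^+(e)}{f(e)}.
\]
The function $H$ is continuous and homogeneous of degree one, and $0\le H(f)=O(s(f))$. The next lemma is standard.

\begin{lemma}[Counting walks]\label{lem:walks}
Let $F$ be a vector of edge counts with total at most $n$. At most $\exp H(F)$ walks from a given vertex have edge counts $F$. If $F$ is a sum of cycles and has connected support, at least $\exp(H(F)-O(\log n))$ closed walks from any given vertex of the support have edge counts $F$.
\end{lemma}
\begin{proof}
A walk from a given vertex is determined by the sequences of exits that it takes at the various vertices. The number of families of such sequences is a product of multinomial coefficients, and lies between $\exp(H(F)-O(\log n))$ and $\exp H(F)$. For the lower bound, choose a spanning tree of the support directed towards the starting vertex. Every family in which each other vertex has its tree edge as last exit comes from a closed walk; this is the last-exit argument of \cite{BEST}. These families form a fraction at least $n^{-|Q|}$ of all families.
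\end{proof}

\subsection{Levels}

Fix a route, let $I$ be the set of simple cycles in its components, and assume $I\ne\emptyset$. We identify a cycle with its vector of edge counts.

A \emph{resource} is a pair $(h,A)$ with $1\le h\le g$ and $A\in\cA$. A node of head type $A$ in an edge of $K_h$ \emph{uses} this resource. The \emph{suppliers} of $(h,A)$ are the cycles $i\in I$ that lie in $K_1,\dots,K_h$ and have $\delta_A(i)>0$. For a set $D$ of resources, let $\varphi_i(D)$ be the proportion of the nodes of cycle $i$ that use a resource in $D$.

\begin{definition}[Levels and profile of a route]\label{def:levels}
Put $I_0=I$ and, for $j=0,1,\dots$, let
\begin{align*}
D_j&=\{\text{resources with no supplier in }I_j\}\setminus(D_0\cup\dots\cup D_{j-1}),\\
\theta_j&=\min_{i\in I_j}\varphi_i(D_j),\qquad I_{j+1}=\{i\in I_j\mid\varphi_i(D_j)=\theta_j\}.
\end{align*}
Resources in $D_j$ and cycles in $I_{j-1}\setminus I_j$ have \emph{level} $j$. All other resources and cycles have level $\infty$. Cycles of level $\infty$ are \emph{critical}, and resources of level $0$ are \emph{frozen}. Finally, $\theta_\infty=1-\sum_{j<\infty}\theta_j$.
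\end{definition}

As soon as $I_{j+1}=I_j$, all later sets $D_{j'}$ are empty and the process is stationary. So critical cycles exist and $\theta$ is computable. It is a profile, because $\theta_j$ is the proportion of the nodes of a critical cycle that use resources of level $j$, also for $j=\infty$. A resource is frozen if it has no supplier, and otherwise its level is the largest level of a supplier.

Every edge inside a component lies on a simple cycle. Hence, if $(h,A)$ is frozen, $v_A$ has one fixed value while a walk along the route is in $K_h$. For an edge $e$ of $K_h$, the factors of the nodes that use frozen resources therefore have a constant product $\omega(e)\ge1$.

We expect a resource of level $j$ to be present in about $m_j$ copies. Accordingly, the \emph{reduced factor} of a node that uses such a resource is its factor divided by $m_j$, and $\nu(e)$ is the sum of the corresponding numbers $\log m_j$ over the nodes of $e$. In the edges $e_1,\dots,e_g$ we leave the factors unchanged and put $\nu(e_h)=0$. For a walk $P$ along the route,
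\begin{equation}\label{eq:split}
\log W(P)=\nu(P)+\sum_{\text{nodes}}\log(\text{reduced factor}).
\end{equation}
Write $\Lambda=\log G_\theta(n)$, so that $0\le\Lambda\le\log n$ for large $n$.

\begin{lemma}[The cost of a cycle]\label{lem:cost}
A critical cycle $i$ has $\nu(i)=\Lambda s(i)$. A cycle $i$ of finite level $j$ has $\nu(i)=\Lambda s(i)-(d_i+o(1))\ell_j$, where $d_i=s(i)(\varphi_i(D_{j-1})-\theta_{j-1})>0$.
\end{lemma}
\begin{proof}
We have $\log m_r=\ell_1-\ell_{r+1}$ for finite $r$, and $\log m_\infty=\ell_1$. Hence
\[
\Lambda s(i)-\nu(i)=s(i)\sum_{r<\infty}\bigl(\varphi_i(D_r)-\theta_r\bigr)\ell_{r+1}.
\]
For critical $i$ all terms vanish. For $i\in I_{j-1}\setminus I_j$, the first non-zero term has $r=j-1$ and is positive.
\end{proof}

Consequently, if the edges of $P$ consist of $x_i$ copies of each cycle $i$ and $O(\sqrt n)$ further edges, then
\begin{equation}\label{eq:nominal}
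\nu(P)=\Lambda s(P)-n\sum_{i\text{ not critical}}(d_i+o(1))\frac{x_i}{m_{\lev(i)}}+o(n).
\end{equation}

\subsection{The weight of a route}

\begin{proposition}[Growth along a route]\label{prop:route}
If $I\neq\emptyset$, then $\frac1n\log Z_\cR(n)-\Lambda$ converges to a real number that is computable from $\sigma$, $k$ and $\cR$.
\end{proposition}
\begin{proof}
Let $\eps>0$ be rational and smaller than a suitable computable threshold. Constants in $O(\cdot)$ are computable and independent of $\eps$. The notations $O_\eps(\cdot)$ and $o(\cdot)$ refer to fixed $\eps$ and $n\to\infty$. Choose an integer $T\ge1$ such that all entries of all $\delta(e)$ are smaller than $\eps T$. We consider \emph{windows} $t=1,\dots,gT$, where window $t$ belongs to the component with index $h(t)=\lceil t/T\rceil$.

A \emph{plan} consists of reals $\eta_i\ge0$ for the non-critical cycles and reals $y_{t,i}\ge0$ for the critical cycles $i$ of $K_{h(t)}$, such that the vectors $f_t=\sum_iy_{t,i}\,i$ satisfy $\sum_ts(f_t)=1$. If $(h(t),A)$ has level $j>0$, put
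\[
\xi_{t,A}=\begin{cases}
\eps+\sum_i\eta_i\delta_A(i)&\text{if $j<\infty$, the sum being over its suppliers of level $j$},\\
\eps+\delta_A(f_1+\dots+f_{t-1})&\text{if }j=\infty.
\end{cases}
\]
The \emph{value} of the plan is $J-\sum_id_i\eta_i$, where
\[
J=\sum_t\Bigl(H(f_t)+\sum_ef_t(e)\log\omega(e)+\sum_{A:\ (h(t),A)\text{ not frozen}}u_A(f_t)\log\xi_{t,A}\Bigr).
\]
We have $\log\eps\le J\le O(1)+\log(1+\sum_i\eta_i)$. Comparison with a plan having $\eta=0$ shows that the maximal value $V_\eps$ is attained, and that an optimal plan has $\sum_i\eta_i=O(\log\frac1\eps)$ and $J=O(\log\frac1\eps)$. So $V_\eps$ is the maximum of a computable continuous function on a known rational polytope, and is computable. It suffices to prove
\begin{equation}\label{eq:sandwich}
V_\eps-O(\eps\log\tfrac1\eps)\le\liminf\bigl(\tfrac1n\log Z_\cR(n)-\Lambda\bigr)\le\limsup\bigl(\tfrac1n\log Z_\cR(n)-\Lambda\bigr)\le V_\eps.
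\end{equation}

\emph{Lower bound.} Take an optimal plan, put $\eta_i=0$ for critical $i$, and let $R=\lfloor\sqrt n\rfloor$. A \emph{round} in $K_h$ is a fixed closed walk from the entry vertex that runs each simple cycle $i$ of $K_h$ exactly $\lceil(\eta_i+\eps)m_{\lev(i)}/R\rceil$ times, with $O(1)$ further edges to travel between the cycles. The \emph{preparation} of $K_h$ consists of $R$ rounds. For large $n$, all preparations together have size $n_1=O(\eps n)$.

Let $n_2=n-n_1-c_\eps$ and $F_t=\sum_i\lfloor n_2y_{t,i}\rfloor\,i$. In each $K_h$ we first perform the preparation. Then, for each window $t$ of $K_h$ in turn and each connected component of the support of $F_t$, we follow any closed walk, from a fixed vertex, with the edge counts prescribed by $F_t$. Fixed shortest paths link these pieces and lead on to $e_h$. We choose the constant $c_\eps$ large enough to cover these paths and the edges $e_h$. The resulting walks $P$ then have $n-O_\eps(1)\le s(P)\le n$. By Lemma~\ref{lem:walks} there are at least $\exp(n_2\sum_tH(f_t)-o(n))$ of them, and by (\ref{eq:nominal}) each has
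\[
\nu(P)\ge\Lambda n-n\sum_{i\text{ not critical}}d_i(\eta_i+\eps)-o(n).
\]

It remains to bound the reduced factors. All are at least $1/n$. A resource that is not frozen has a supplier of its own level. So after $r\ge1$ rounds in $K_h$, all reduced factors in $K_h$ are at least $\eps r/R$. Hence the preparations contribute to the sum in (\ref{eq:split}) at least
\[
-\frac{n_1}R\Bigl(\log n+\sum_{r=1}^{R-1}\log\frac R{\eps r}\Bigr)\ge-n_1\bigl(1+\log\tfrac1\eps\bigr)-o(n).
\]
Now consider window $t$ and a resource $(h(t),A)$ of level $j>0$. If $j$ is finite, the preparations have made $v_A\ge\xi_{t,A}m_j$. If $j=\infty$, then
\[
v_A\ge\eps n+\delta_A(F_1+\dots+F_{t-1})\ge n_2\xi_{t,A}-O_\eps(1).
\]
In both cases the reduced factor is at least $(n_2/n)\xi_{t,A}-o(1)$. The logarithm of the number of walks and the contribution of the windows therefore add up to at least
\[
n_2\bigl(J+\log(n_2/n)\bigr)-o(n)\ge nJ-O(n\eps\log\tfrac1\eps).
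\]
The $O_\eps(1)$ remaining nodes contribute $o(n)$. This proves the first inequality of (\ref{eq:sandwich}).

\emph{Upper bound.} Restrict $n$ to a subsequence that realizes the upper limit. For each walk of size at most $n$, cut its part inside each $K_h$ into $T$ consecutive windows of at most $n/T+1$ edges. Group the walks by the edge counts $F_1,\dots,F_{gT}$ of their windows. There are polynomially many groups, so it suffices to bound the heaviest one. By Lemma~\ref{lem:walks} it has at most $\exp\sum_tH(F_t)$ members $P$, and they share the values $s(P)$ and $\nu(P)$.

Write $F_t$ as $\sum_ix_{t,i}\,i$ plus the edges of a simple path. Put $x_i=\sum_tx_{t,i}$ and $z=\sum_{i\text{ not critical}}x_i/m_{\lev(i)}$. For large $n$, a node in window $t$ that uses $(h(t),A)$ has a factor bounded by each of
\begin{equation}\label{eq:factors}
O_\eps(1)+\sum_{i\text{ supplier}}x_i\delta_A(i)
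\qquad\text{and}\qquad
\eps n+\delta_A(F_1+\dots+F_{t-1}).
\end{equation}
We use the first bound at finite levels and the second at level $\infty$. They show that all reduced factors in windows are $O_\eps(1+z)$. Together with (\ref{eq:split}), (\ref{eq:nominal}) and the lower bound already proved, this gives, for a constant $d>0$,
\[
\Lambda n-O_\eps(n)\le\log Z_\cR(n)\le\Lambda s(P)-dzn+n\log(1+z)+O_\eps(n).
\]
Since $s(P)\le n$, it follows that $z=O_\eps(1)$ and $\Lambda\cdot(n-s(P))=O_\eps(n)$.

Pass to a further subsequence on which $x_i/m_{\lev(i)}\to\eta_i$ for non-critical $i$, and $x_{t,i}/n\to y_{t,i}$ for critical $i$. Define $f_t$, $\xi_{t,A}$ and $J$ from these limits. Non-critical cycles occur $o(n)$ times, so $F_t/n\to f_t$. Suppliers of level below $j$ occur $o(m_j)$ times. Hence (\ref{eq:factors}) bounds the reduced factor by $\xi_{t,A}+o(1)$ whenever $(h(t),A)$ is not frozen. By (\ref{eq:split}) and (\ref{eq:nominal}), the upper limit is at most $J-\sum_id_i\eta_i$.

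If $\theta_0<1$, then $\Lambda\to\infty$, so $s(P)=n-o(n)$ and the limits form a plan. If $\theta_0=1$, all cycles are critical and use only frozen resources. Then $J$ is non-negative and homogeneous in $y$, and $\sum_ts(f_t)\le1$. Rescaling $y$, or taking any plan if $y=0$, gives a plan of value at least $J$. In both cases the upper limit is at most $V_\eps$.
\end{proof}

\subsection{Growth of the full solution space}

\begin{theorem}[Growth]\label{thm:growth}
For every inhabited sequent $\sigma$ there are a unique profile $\theta$ and a unique real $\gamma>0$ such that
\[
N_\sigma(n)^{1/n}\sim\gamma\,G_\theta(n).
\]
Both are computable from $\sigma$.
\end{theorem}
\begin{proof}
Let $k\ge2b$ and $k'=ak+1$. The core of any skeleton yields a $k'$-comb, so there is at least one route for the width $k'$. For a route without cycles, $Z_\cR(n)$ is eventually a positive constant; we give it the profile with $\theta_0=1$ and the constant $1$. Every other route has a profile and a positive constant by Proposition~\ref{prop:route}. Let $\theta$ be the profile of fastest growth among the routes, and $\gamma_k$ the largest constant of a route with this profile. Then $Z_{k'}(n)^{1/n}\sim\gamma_kG_\theta(n)$, and Lemma~\ref{lem:comb} gives
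\[
\gamma_k\le\liminf\frac{N(n)^{1/n}}{G_\theta(n)}\le\limsup\frac{N(n)^{1/n}}{G_\theta(n)}\le\gamma_k\exp\Bigl(c\frac{\log k}k\Bigr).
\]
Distinct profiles denote functions of different orders. So $\theta$ is unique and independent of $k$, and can be computed with $k=2b$. Letting $k\to\infty$ shows that the limit $\gamma$ exists, and the same inequalities approximate it to any precision.
\end{proof}

The theorem also holds when abstractions and binary applications count towards the size. Indeed, they can be charged to the head variables, apart from the initial abstractions, and the charge depends only on the head type. It then suffices to give each hypothesis, hereditarily, that many extra arguments of a fresh atom $o$, and to declare one variable of type $o$.

\begin{example}[Example~\ref{ex:types} continued]
For $\DN$ we have $\theta_0=\theta_\infty=\frac12$ and $\gamma=(2\mathrm e)^{-1/2}$.

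Let $P_0=p$ and $P_{j+1}=P_j\impl p$, and consider $P_{2r+1}\impl p\impl p$ for $r\ge1$. The case $r=1$ is the monster. Every skeleton has a single branch. Once all hypotheses are available, the simple cycles are single edges with head types $P_{2r+1},P_{2r-1},\dots,P_1$, and each supplies the next head type. These types receive the levels $0,1,\dots,r$. Only the last cycle is critical, and $\theta_r=1$. As $\eps\to0$, the optimal value tends to $\max_\eta(\log\eta-\eta)=-1$. Routes that stop earlier grow more slowly, so
\[
N(n)^{1/n}\sim\frac n{\mathrm e\,\ell_r(n)}.
\]
Thus logarithms of every depth occur already with one atom.
\end{example}

\subsection{The profiles that occur}

\begin{theorem}[Realizable profiles]\label{thm:profiles}
A profile $\theta$ is the profile of an inhabited type if and only if $\theta_\infty<1$.
\end{theorem}
\begin{proof}
The profile of a type is that of one of its routes. Suppose that a route has $\theta_\infty=1$, and let $A$ be a longest head type occurring in a critical cycle. The corresponding resource has level $\infty$, so it has a critical supplier. That supplier contains a rule whose head type has $A$ as a proper subformula, a contradiction.

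Conversely, let $\theta_\infty<1$. Take a common denominator $M\ge2$ and a list $j_1\le\dots\le j_M$ in which each $j$ occurs $M\theta_j$ times. Then $j_1$ is finite; let $r$ be the largest finite entry. For $i\in\{1,\dots,r,\infty\}$, take fresh atoms $p_{i,1},\dots,p_{i,M-1}$ and put $p_{i,M}=p$. We define formulas $E_{i,t}$ for $1\le t\le M$, and call $\min(j_t,i-1)$ the \emph{grade} of $E_{i,t}$, where $\infty-1=\infty$:
\[
E_{i,1}=(\vec E^{(i)}\impl p_{i,1})\impl p,\qquad E_{i,t}=p_{i,t}\impl p_{i,t-1}\quad(t\ge2).
\]
Here $\vec E^{(i)}$ lists the formulas of grade $i$. The definition proceeds in the order $i=\infty,r,\dots,1$. This is possible because formulas of grade $\infty$ have $t\ge2$, and formulas of finite grade $i$ have first index greater than $i$. Take the sequent with goal $p$ whose context declares one variable of type $p$ and one of each type $E_{i,t}$.

No rule has two premisses, so $N=Z_k$ for every $k$. The set of available formulas never changes. There is one route, whose only component consists of cycles $C_i$ with head types $E_{i,1},\dots,E_{i,M}$. A formula of grade $0$ has no supplier, and a formula of grade $j>0$ has the single supplier $C_j$.

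We show by induction on $j\le r$ that $I_j=\{C_i\mid i>j\}$. Given this, the formulas $E_{i,t}$ in $D_j$ are those of grade $j$. Their proportion in $C_i$ is $\theta_j$ if $i>j+1$, which includes $i=\infty$. If $i=j+1\le r$, it is $\sum_{j'\ge j}\theta_{j'}\ge\theta_j+\theta_r>\theta_j$. So the minimum in Definition~\ref{def:levels} is $\theta_j$, and $I_{j+1}$ is as claimed. The process is stationary from $I_r=\{C_\infty\}$ on. Hence the route has profile $\theta$.
\end{proof}

\section{Application: types of at most exponential growth}\label{sec:tame}

It is observed in \cite{EMP} that $\DN$ and the monster need an unlimited supply of variable names. This syntactic phenomenon turns out to be the exact cause of superexponential growth. Note that a set of terms can be written with a fixed finite stock of names precisely when its subterms have boundedly many free variables.

\begin{theorem}[At most exponential growth]\label{thm:tame}
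For an inhabited sequent, the following are equivalent.
\begin{enumerate}
\item $\theta_0=1$, that is, $N(n)\le2^{O(n)}$.
\item The number of free variables of subterms of inhabitants is bounded.
\item The series $\sum_nN(n)z^n$ is algebraic over $\mathbb Q(z)$.
\end{enumerate}
If they hold, then either $N(n)=\Theta(n^d)$ for some $d\in\NN$, or $N(n)^{1/n}$ tends to an algebraic number greater than $1$. If they fail, then $N(n)\ge n^{\eps n}$ for some $\eps>0$ and all large $n$.
\end{theorem}
\begin{proof}
$1\Rightarrow2$. If 2 fails, some skeleton has a node with vector $v$ such that, for some $A$, we have $v_A>v^0_A+a|Q|$ and the subtree at the node contains more than $b$ nodes of head type $A$. More than $|Q|$ steps on the way to the node increment $A$, and two of them start in the same state. This gives a loop $L$ above the node with $\delta_A(L)>0$. The core of the subtree has at most $b$ nodes, so the subtree contains a loop $L'$ with a node of head type $A$. Repeating both loops $m$ times gives a skeleton of size $O(m)$ and weight at least $m^m$. So 1 fails.

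$2\Rightarrow3$. Let $w$ be the bound. For a context $\Delta$ of at most $w$ declarations over $\cA$ and an atom $p\in\cA$, consider the inhabitants of $\seq\Delta p$ in which every variable of $\Delta$ occurs and every subterm has at most $w$ free variables. Let $Y_{\Delta,p}(z)$ count them by size. Up to renaming there are finitely many such series. Classify a term $x\tuple{\lambda\vec y_i.t_i}_i$ by $x$ and by the sets of free variables of the $t_i$. This gives a finite system $Y=zP(Y)$, where $P$ is a tuple of polynomials with coefficients in $\NN$. The unique power series solution of such a system is algebraic \cite{CS}. The series in 3 is the sum of the $Y_{\Delta,p_0}/(1-z)$ over the $\Delta\subseteq\Gamma_0$ with at most $w$ declarations.

$3\Rightarrow1$. An algebraic series has positive radius of convergence.

Under these conditions the radius $1/\gamma$ is a singularity of the series, by Pringsheim's theorem, so $\gamma\ge1$ is algebraic. By Fatou's theorem \cite{Fatou}, an algebraic series with integer coefficients and radius of convergence $1$ is rational, with poles at roots of unity. So if $\gamma=1$, then $N$ eventually agrees with a polynomial on each residue class modulo some integer. Since $N$ is monotone, these polynomials have the same degree. The last assertion is the case $\theta_0<1$ of Theorem~\ref{thm:growth}.
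\end{proof}

\section{The limits of the analysis}\label{sec:limits}

Theorem~\ref{thm:growth} leaves a factor $\exp(o(n))$ undetermined. We now show that this factor can encode the halting problem. Contexts only grow, and proof search cannot test how many copies of a hypothesis it holds. But these numbers do influence a random search, and that is enough to compute with.

\subsection{Coin machines}

A \emph{coin machine} has finitely many control states, each \emph{live} or \emph{dead}, and finitely many counters. It starts in a live state with all counters equal to $1$. Each live state names a counter $X$ and \emph{flips} it: the outcome is heads with probability $1/X$, and tails otherwise. For each outcome the state prescribes a next state and a set of counters to be incremented by one. The \emph{survival probability} $\pi$ is the probability of never entering a dead state.

\begin{lemma}[Types from coin machines]\label{lem:coin}
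From a coin machine one can compute a type $A$ of rank $3$ such that $N_A(n)\ge\pi N_\DN(n)$ for all $n$, and $N_A(n)/N_\DN(n)\to\pi$.
\end{lemma}
\begin{proof}
Take an atom for each control state, two atoms $x,\bar x$ for each counter $X$, and an atom $o$. For a set $\cY$ of counters, the list $[\cY]$ contains $x$ for each $X\in\cY$ and $\bar x$ for each $X\notin\cY$. Declare one variable of type $o$ and one of each type $\bar x$. For each live state $q$, which flips $X$ with outcomes $(q',\cY')$ on heads and $(q'',\cY'')$ on tails, declare four variables:
\begin{align*}
\mathit{heads}&:o\impl([\cY']\impl q')\impl q,&
\mathit{tails}&:x\impl([\cY'']\impl q'')\impl q,\\
\mathit{wait}&:\bar x\impl([\emptyset]\impl q)\impl q,&
\mathit{stop}&:o\impl q.
\end{align*}
The goal is the initial state. The type $A$ of this sequent has rank $3$.

The atoms $o,x,\bar x$ can only be proved by variables. An inhabitant is therefore a sequence of \emph{steps} followed by $\mathit{stop}$, where a step chooses $\mathit{heads}$, $\mathit{tails}$ or $\mathit{wait}$ and a variable for its first argument. With $m-1$ steps it has size $2m$. Let $X$ denote one plus the number of variables of type $x$ in scope. After $j$ steps there are $j+2-X$ variables of type $\bar x$. So in every live state the number of possible next steps is
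\[
1+(X-1)+(j+2-X)=j+2.
\]
Choose the steps uniformly at random, and let $\pi_m$ be the probability of being in a live state after $m-1$ steps. Then there are exactly $\pi_m\,m!$ inhabitants of size $2m$.

Given that a step is not $\mathit{wait}$, it is $\mathit{heads}$ with probability $1/X$. After $j$ steps the probability of waiting is at most $1-1/(j+2)$, so almost surely no wait lasts forever. The other steps thus form a run of the coin machine, and $\pi_m$ decreases to $\pi$. Both claims now follow from $N_A(n)=\sum_{1\le m\le n/2}\pi_m\,m!$ and $N_\DN(n)=\lfloor n/2\rfloor!-1$.
\end{proof}

Waiting from the start shows $\pi_m\ge1/m$. So all these types have the same $\theta$ and $\gamma$ as $\DN$.

\subsection{Simulation of register machines}

Let $M$ be a machine with two registers $r_1,r_2$, initially zero. Its instructions are increments, zero tests, decrements (applied only to non-zero registers) and halt. Halting of such machines is undecidable. Moreover, for some fixed machine it is undecidable on which initial values of $r_1$ it halts \cite{Minsky}.

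We use six \emph{working} counters $X_i,X_i'$ ($i=0,1,2$) and two further counters $S,S'$. Every outcome that increments a working counter also increments $S$, so $S$ bounds all working counters. Put $\hgt X=\log_2\log_2X$. Register $r_i$ will be represented by $\hgt{X_i}-\hgt{X_0}\approx2r_i$. There are three subroutines.
\begin{itemize}
\item $\grow(\cY;X)$ repeatedly increments the counters in $\cY$ and flips $X$ twice, until both flips give heads. It is used only when this leaves $X$ unchanged.
\item $\lift(i)$ performs $\grow(\{X_i'\};X_i)$ and then $\grow(\{X_i\};X_i')$.
\item $\mathsf{test}(i)$ alternates between one flip of $X_i$ and a pair of flips of $X_0$. It answers ``zero'' as soon as the former gives heads, and ``non-zero'' as soon as the latter gives two heads.
\end{itemize}
Each terminates almost surely, whatever the values of the counters.

A \emph{trial} starts with $\grow(\{S'\};S)$, followed by $\grow(\cY;S')$ with $\cY$ the set of all working counters. It then follows the program of $M$ from the beginning. Each instruction starts with $\lift(0)$, $\lift(1)$, $\lift(2)$. After that, an increment of $r_i$ performs $\lift(i)$, a decrement of $r_i$ performs $\lift(j)$ for both $j\ne i$, and a zero test performs $\mathsf{test}(i)$.

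A call $\grow(\cY;X)$ adds to the counters in $\cY$ a common geometric random number $U\ge1$ of mean $X^2$. Call it \emph{accurate} if $X^2/\log_2X\le U\le X^2\log_2X$. A trial is \emph{faultless} if all its calls are accurate and all its tests give the answer that $M$ would give.

\begin{lemma}[Reliability of trials]\label{lem:trial}
There are absolute constants $s_0$ and $c_1$ with the following property. Whatever happened before, a trial that starts with $S=s\ge s_0$ has a fault with probability at most $c_12^{-\hgt s/2}\le\frac14$, even if it runs forever. A faultless trial increases $\hgt S$ by at least $\frac12$.
\end{lemma}
\begin{proof}
A call $\grow(\cY;X)$ is inaccurate with probability at most $2/\log_2X=2^{1-\hgt X}$, by a union bound for small $U$ and Markov's inequality for large $U$. If it is accurate, and $Y\in\cY$ was at most $X^2$, then afterwards $X^2/\log_2X\le Y\le2X^2\log_2X$. Hence
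\begin{equation}\label{eq:square}
\hgt Y=\hgt X+1+O(2^{-\hgt X/2}).
\end{equation}

Follow the trial up to its first fault. The first call makes $S'\ge s$. So (\ref{eq:square}) applies to the second call, and gives $\hgt Y=\hgt{S'}+1+O(2^{-\hgt s/2})$ for all working counters $Y$. We claim that, after $j$ executions of $\lift(i)$,
\[
\bigl|\,\hgt{X_i}-\hgt{S'}-1-2j\,\bigr|\le\tfrac14\qquad\text{and}\qquad X_i'\le X_i^2.
\]
Indeed, these conditions allow (\ref{eq:square}) to be applied to both calls of the next execution. That execution adds $2+O(2^{-\hgt s/2-j})$ to $\hgt{X_i}$ and leaves $X_i'\le X_i$. The errors form a geometric series, whose sum is below $\frac14$ when $s_0$ is large. The probabilities of an inaccurate call likewise sum to $O(2^{-\hgt s/2})$.

At a test, the numbers of executions of $\lift(i)$ and $\lift(0)$ differ by $r_i$. So $\hgt{X_i}-\hgt{X_0}$ is within $\frac12$ of $2r_i$. If $r_i=0$, then $X_i\le X_0^{\sqrt2}$, and a wrong answer has probability at most $X_i/X_0^2\le X_0^{-1/2}$. If $r_i>0$, then $X_i\ge X_0^{2\sqrt2}$, and a wrong answer has probability at most $X_0^2/X_i\le X_0^{-1/2}$. In the $j$-th instruction $\hgt{X_0}\ge\hgt s+2j$, so these probabilities also sum to $O(2^{-\hgt s/2})$. The last assertion follows from $S\ge X_0$.
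\end{proof}

\subsection{Comparing numbers of proofs}

\begin{theorem}[Undecidability]\label{thm:undec}
\leavevmode
\begin{enumerate}
\item It is undecidable whether a type $A$ of rank $3$ satisfies $N_A(n)\ge N_\DN(n)$ for all $n$.
\item It is undecidable whether a type $A$ of rank $3$ satisfies $N_A(n)=\Theta(N_\DN(n))$, even under the promise that $N_A(n)/N_\DN(n)$ converges.
\item For some type $A$ of rank $3$, the ratio $N_A(n)/N_\DN(n)$ converges to a non-computable real.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Given $M$, build a coin machine that increments $S$ up to $s_0$, runs one trial, and dies if the trial reaches the halt instruction. By Lemma~\ref{lem:trial}, $\pi\le\frac14$ if $M$ halts, and $\pi\ge\frac34$ otherwise. Take the type of Lemma~\ref{lem:coin} and duplicate the hypotheses $\mathit{stop}$, which doubles $N_A$. Now $N_A\ge N_\DN$ everywhere if $M$ does not halt. Otherwise the ratio tends to at most $\frac12$.

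2. A counter that is incremented exactly once provides a fair coin. The machine first uses it to increment $S$ a geometrically distributed number of times. It then runs trials, starting a new one whenever the current one reaches the halt instruction. Before each simulated instruction it flips $S'$, and dies on heads.

Suppose that $M$ halts after $t$ instructions. A trial that starts with $S=s\ge s_0$ is faulty or fatal with probability at most $c_12^{-\hgt s/2}+t/s$. Each faultless trial increases $\hgt S$ by at least $\frac12$. So the sum of these bounds over all trials is less than $1$ if the first value of $s$ is large enough, which has positive probability. Hence $\pi>0$.

Suppose that $M$ does not halt. The counter $S'$ is constant after the first call of a trial, so every trial ends almost surely. A faultless trial can end only in death. Every trial increases $S$. So from the $s_0$-th on, each trial is fatal with conditional probability at least $\frac34$, and $\pi=0$. By Lemma~\ref{lem:coin}, $N_A=\Theta(N_\DN)$ if and only if $M$ halts.

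3. Take a fixed $M$ whose set of halting inputs is undecidable. Modify the machine of part 1 so that its trial first simulates $j\ge1$ increments of $r_1$, where $j$ is chosen with probability $2^{-j}$ by the fair coin. Let $\zeta_j$ be the probability of death given $j$. It is at least $\frac34$ if $M$ halts on $j$, and at most $\frac14$ otherwise. The $\zeta_j$ can be approximated from below, uniformly in $j$, by enumerating finite runs. If $1-\pi=\sum_j2^{-j}\zeta_j$ were computable, subtracting lower approximations of the other terms would also approximate each $\zeta_j$ from above. This would decide on which inputs $M$ halts. So $\pi$ is not computable, and Lemma~\ref{lem:coin} gives the type.
\end{proof}

We do not know whether exact equality of counting functions is decidable. A different argument, by cancellation, shows that it has no primitive recursive decision procedure. Consider finite automata whose transitions increment or decrement one of finitely many counters. The \emph{reachability problem} asks for a run from the initial to the final state that starts and ends with all counters zero and keeps them non-negative. This problem is Ackermann-hard \cite{CO,Leroux}.

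\begin{proposition}[Exact equality]\label{prop:equal}
Non-reachability reduces in polynomial time to the problem whether $N_A=N_B$, for types $A,B$ of rank at most $3$. Hence the latter problem is Ackermann-hard.
\end{proposition}
\begin{proof}
Take atoms $q_+,q_-$ for each state, atoms $x,x^\uparrow,x^\downarrow$ for each counter, and one hypothesis of a further atom $o$. For both choices of sign, a transition from $q$ to $q'$ that increments $x$ contributes the hypotheses
\[
o\impl(x\impl x^\uparrow\impl q'_\pm)\impl q_\pm,\qquad o\impl(x^\uparrow\impl q'_\mp)\impl q_\pm,
\]
and one that decrements $x$ contributes
\[
x\impl(x^\downarrow\impl q'_\pm)\impl q_\pm,\qquad
x^\downarrow\impl(x^\downarrow\impl q'_\pm)\impl q_\pm,\qquad
x^\uparrow\impl(x^\downarrow\impl q'_\mp)\impl q_\pm.
\]
The goal is the initial state with sign $+$. The type $A$ has the final state with sign $+$ as one more hypothesis, and $B$ has the final state with sign $-$.

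Fix a path of $m$ transitions from the initial state, and let $k_x$ be its net effect on counter $x$. In a partial inhabitant that follows the path, $k_x$ is the number of variables of type $x^\uparrow$ minus the number of type $x^\downarrow$. Give this partial inhabitant the monomial $\pm\prod_xz_x^{v_x}$, where the sign is that of its current goal and $v_x$ counts the variables of type $x$. Let $\Phi$ be the sum of these monomials.

Appending an increment multiplies $\Phi$ by $z_x-1$. Appending a decrement applies the operator $z_x\,\partial/\partial z_x-k_x$, which sends $(z_x-1)^{k_x}$ to $k_x(z_x-1)^{k_x-1}$. By induction, $\Phi$ is a positive multiple of $\prod_x(z_x-1)^{k_x}$ if no counter has become negative, and is $0$ otherwise. So $\Phi(1,\dots,1)$ is positive if the path is a run that ends with all counters zero, and is $0$ otherwise. The sum of these values over the paths of length $m$ to the final state is the difference between the numbers of inhabitants of size $2m+1$ of $A$ and of $B$. There are no inhabitants of even size.
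\end{proof}

\section{Final remarks}\label{sec:final}

\textbf{Contribution.} Up to a subexponential factor, the number of long normal proofs of an implicational formula is described by a computable profile and a computable constant, and we have listed the profiles that occur. Comparison up to a constant factor is undecidable. Both phenomena come from decontraction. Without it every skeleton would have weight $1$, and every generating function would be algebraic.

\medskip
\textbf{Related work.} The starting point is the treatment of solution spaces and decontraction in \cite{EMP}. Counting algorithms that return a finite number or ``infinite'' are given in \cite{BY,Hindley,EMPinh}, and for classical logic in \cite{DZ}. The description of inhabitants by a finite grammar of schemes, followed by a choice of variables, is known from \cite{TAH,BD,DJ}. Our skeletons are such schemes. As far as we know, the number of inhabitants had not been classified as a function of size. Tarau \cite{Tarau} tabulates initial values of related counts for some particular types.

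For types over one atom, Joly \cite{Joly} proved that a finite stock of variable names suffices exactly when the type is finitely generated, and listed these types. Theorem~\ref{thm:tame} adds two enumerative characterizations of the condition on names, for any number of atoms. The gap between polynomial and exponential growth in that theorem is the one known for context-free languages \cite{BG,Incitti}.

Several ingredients come from other fields. Iterated logarithms are familiar from the growth of Bell's iterated exponential integers \cite{Bell}. The successive selection of cycles in Definition~\ref{def:levels} resembles the use of critical graphs in max-plus perturbation theory \cite{ABG}. Lemma~\ref{lem:coin} uses the correspondence between histories and probabilities in balanced urns \cite{FDP}. Simulating zero tests by random races goes back to Freivalds \cite{Freivalds} and to Condon and Lipton \cite{CL}. Summable errors and restarts are used for chemical reaction networks in \cite{SCWB,CDS}. The additional difficulty here is that no counter can decrease. Proposition~\ref{prop:equal} adapts the standard representation of a counter by multiplication and differentiation \cite{BF}.

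\medskip
\textbf{Only seemingly related work.} There is a large literature on counting untyped, linear or affine lambda-terms, for example \cite{GL,BGGJ,Bodini}. It also raises the problem of counting all simply typable terms. In that problem the type varies with the term, whereas our finite set of states depends on fixing the type. Our results do not address it.

\medskip
\textbf{Future work.} Decidability of $N_A=N_B$ remains open. So does decidability of the equality of two constants $\gamma$, which we can only approximate in general. We have not determined the complexity of computing the profile. Finally, the proofs of Lemma~\ref{lem:comb} and Proposition~\ref{prop:route} use only a finite grammar and growing contexts, which suggests trying them on focused calculi for larger fragments of intuitionistic logic.

\end{document}
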